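\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{On a short proof of asymptotic normality of U-statistics based on associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg and Dewan gave a central limit theorem for U-statistics of a stationary associated sequence with a differentiable kernel of degree 2. We give a short proof of it, under the same covariance conditions, for both bounded and unbounded variables. The proof rests on one second moment inequality, obtained by comparing every covariance with a single threshold. The moment condition on the kernel is read as uniform in the lag, and an example shows that the theorem is false otherwise.
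\end{abstract}

\noindent\textbf{Keywords}: \textit{Association; U-statistics; Asymptotic normality; Hoeffding's decomposition.}

\section{Introduction}\label{s1}

In this paper, we give a short proof of the central limit theorem of \citet[Theorem 3.6]{GD18} for non-degenerate U-statistics with differentiable kernels. The observations are dependent in the following sense.

\begin{definition}(\citet{EPW})
Random variables $Y_1,\dots,Y_d$ are called associated when $\Cov(f(Y_1,\dots,Y_d),g(Y_1,\dots,Y_d))\ge0$ for all coordinate-wise nondecreasing $f$ and $g$ for which this covariance is defined. A sequence is called associated when each of its finite subfamilies is.
\end{definition}

Independence implies association, and association is preserved by nondecreasing maps and by limits in law (\citet{EPW}). From now on, $\{X_n,n\ge1\}$ is a stationary associated sequence with marginal distribution $F$ and finite variance, and $c_j=\Cov(X_1,X_{1+|j|})$ for $j\in\mathbb Z$.

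We recall the earlier work. U-statistics of such sequences were studied through orthogonal expansions by \citet{DP01}, through Hoeffding's decomposition by \citet{DP02,DP15}, and through weighted empirical processes by \citet{BZ12,BZ14}. \citet{GD15,GD18b} treat kernels of bounded Hardy--Krause variation, and bounded kernels under conditions on joint densities. Under the hypotheses considered here, the only proof we know is that of \citet{GD18}. It writes each term of a second moment as a fourfold integral. Inside a cube, it applies Lebowitz's inequality three times and takes a geometric mean. It then estimates the regions outside the cube, optimizes the cube for each term, and treats coinciding indices separately.

We need none of these steps. Fix a threshold, and join two of the four indices of a term when their covariance exceeds it. A term with an isolated index is small, by one integration. The other terms are so few that the Cauchy--Schwarz inequality suffices. For unbounded variables, the kernel is cut off once for each sample size.

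Several ingredients are known. Decoupling an isolated index goes back to \citet{Yo}. Lemma \ref{decouple} is a quantitative form of the argument of \citet{CV}, from which Garg and Dewan also start. Truncating a kernel and making it degenerate again is standard; see \citet{Le}, and \citet{Gi}, who bounds the remainder in $L^1$ as we do. The only limit theorem we quote is that of \citet{Ne} for partial sums, which handles the linear part, as in the original proof.

One hypothesis needs comment. \citet{GD18} ask that a second moment of the kernel be finite at every lag. Their proof uses some uniformity in the lag, and in their application they verify a uniform bound. We take the condition in its uniform form, since without uniformity the theorem is false.

Section \ref{s2} fixes the notation. Section \ref{s3} contains the theorem and its whole proof. Section \ref{s4} gives an application and the counterexample.

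\section{Preliminaries}\label{s2}

Kernels are symmetric measurable functions of two real variables, and $\partial_t$ is the derivative in the $t$-th variable. The variables $X,X'$ are independent with distribution $F$.

\begin{definition}(Hoeffding's decomposition)
For a kernel $k$, put
\begin{align*}
U_n(k)&=\binom n2^{-1}\sum_{1\le i<j\le n}k(X_i,X_j),\\
\Pi k(x,y)&=k(x,y)-Ek(x,X)-Ek(X,y)+Ek(X,X').
\end{align*}
The kernel $\Pi k$ is degenerate, that is, $E\,\Pi k(x,X)=0$ for all $x$. The map $\Pi$ fixes degenerate kernels and annihilates those of the form $u(x)+u(y)$. For the kernel $\rho$ under study, write $\rho_1(x)=E\rho(x,X)$, $\theta=E\rho_1(X)$ and $h=\Pi\rho$. Then
\begin{equation}\label{hoeff}
U_n(\rho)-\theta=\frac2n\sum_{i=1}^n(\rho_1(X_i)-\theta)+U_n(h).
\end{equation}
\end{definition}

For $r=1,2$, let $\|k\|_r$ be the supremum of the $L^r$ norms of $k(X,X')$ and of $k(X_1,X_{1+j})$, $j\ge1$. The triangle inequality and Jensen's inequality give
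\begin{equation}\label{norms}
E|U_n(k)|\le\|k\|_1,\qquad \|\Pi k\|_r\le4\|k\|_r.
\end{equation}

\begin{definition}
Let $J$ be a closed interval, possibly $\mathbb R$. A kernel $k$ is of type $(M,R)$ on $J$ if
\[
|k|\le MR^2,\qquad|\partial_1k|\le MR,\qquad|\partial_2\partial_1k|\le M\qquad\text{on }J^2.
\]
If also $P(X\in J)=1$, differentiation under the expectation shows that $\Pi k$ is of type $(4M,R)$ on $J$.
\end{definition}

\begin{definition}(\citet{Ne})
For functions on $\mathbb R$, $f\ll\tilde f$ means that $\tilde f+f$ and $\tilde f-f$ are nondecreasing.
\end{definition}

\begin{lemma}\label{newman}\textup{(\citet{Ne})}
If $f\ll\tilde f$ and $\sum_{j\ge1}\Cov(\tilde f(X_1),\tilde f(X_j))<\infty$, then the series $\sigma^2=\Var f(X_1)+2\sum_{j\ge2}\Cov(f(X_1),f(X_j))$ converges absolutely. If $\sigma^2>0$, then $n^{-1/2}\sum_{i=1}^n(f(X_i)-Ef(X_i))\xrightarrow{\mathcal L}N(0,\sigma^2)$.
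\end{lemma}

\section{Asymptotic distribution of U-statistics}\label{s3}

The main result is Theorem \ref{main}, which follows from three lemmas. As in \citet{GD18}, we assume that $\rho_1$, $\theta$ and the derivatives $\partial_1h$, $\partial_2\partial_1h$ exist. The letter $C$ denotes constants that depend neither on $n$, nor on the lags, nor on the level $R$ below.

\begin{lemma}\label{decouple}
Let $Y_1,\dots,Y_d$ be square-integrable associated variables with values in a closed interval $J$. Put $Y=(Y_2,\dots,Y_d)$, and let $Y_1'$ be a copy of $Y_1$ independent of $Y$. If $\Phi$ and $\partial_1\Phi$ are bounded on $J^d$, and $|\partial_t\partial_1\Phi|\le L$ there for $2\le t\le d$, then
\[
|E\Phi(Y_1,Y)-E\Phi(Y_1',Y)|\le L\sum_{t=2}^d\Cov(Y_1,Y_t).
\]
\end{lemma}

\begin{proof}
We have $\Phi(Y_1,Y)-\Phi(Y_1',Y)=\int_J(I(Y_1>u)-I(Y_1'>u))\,\partial_1\Phi(u,Y)\,du$. By Fubini's theorem,
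\begin{equation}\label{one}
E\Phi(Y_1,Y)-E\Phi(Y_1',Y)=\int_J\Cov\big(I(Y_1>u),\partial_1\Phi(u,Y)\big)\,du.
\end{equation}
Let $T=Y_2+\dots+Y_d$. Both $LT\pm\partial_1\Phi(u,Y)$ are nondecreasing functions of $Y$. By association, the integrand has modulus at most $L\Cov(I(Y_1>u),T)$. This integrates to $L\Cov(Y_1,T)$, by the computation \eqref{one} with $Y_1T$ in place of $\Phi(Y_1,Y)$.
\end{proof}

\begin{lemma}\label{count}
Let $g$ be a degenerate kernel of type $(M,R)$ on $J$, where $P(X\in J)=1$. For $\tau>0$, let $m$ be the number of $j\in\mathbb Z$ with $c_j>\tau$. Then, for $n\ge2$,
\[
EU_n(g)^2\le112\,\frac{m^2}{n^2}\,\|g\|_2^2+3M^2R^2\tau.
\]
\end{lemma}

\begin{proof}
The left side is the average of $E[g(X_{i_1},X_{i_2})g(X_{i_3},X_{i_4})]$ over the $\binom n2^2\ge n^4/16$ quadruples with $i_1<i_2$ and $i_3<i_4$. For each quadruple, form a graph on $\{1,2,3,4\}$ by joining $s\ne t$ when $c_{i_s-i_t}>\tau$. The indices need not be distinct.

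Suppose some vertex is isolated. By symmetry, let it be $1$. Apply Lemma \ref{decouple} to $\Phi=g(y_1,y_2)g(y_3,y_4)$, with $L=M^2R^2$. Degeneracy gives $E\Phi(Y_1',Y)=0$, so the term is at most $3M^2R^2\tau$.

Otherwise the graph contains one of the three pairs of disjoint edges or one of the four stars with three edges. Each of these seven patterns occurs for at most $n^2m^2$ quadruples. Each such term is at most $\|g\|_2^2$, by the Cauchy--Schwarz inequality.
\end{proof}

We now state the two alternative sets of hypotheses, from Lemmas 3.4 and 3.2 of \citet{GD18}. They bound the product $\partial_2\partial_1h(u,v)\,\partial_2\partial_1h(x,y)$ on a cube, which is the same as bounding $(\partial_2\partial_1h)^2$ on a square. For a level $R>0$, put
\[
f_1(x)=\max(-R,\min(x,R)),\qquad f_2(x)=x-f_1(x).
\]

\noindent\textbf{Condition (A).} For some $C_1$, $P(|X|<C_1)=1$ and $\partial_2\partial_1h$ is bounded on $[-C_1,C_1]^2$. Also $\sum_jc_j^\alpha<\infty$, where $\alpha=1/3$.

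\medskip
\noindent\textbf{Condition (B).} For some $b\ge0$ and $\delta>0$, and all $R\ge1$:
\begin{itemize}
\item[(i)] $Eh(X_1,X_{1+j})^2\le C$ for all $j\ge1$;
\item[(ii)] $(\partial_2\partial_1h)^2\le CR^b$ on $[-R,R]^2$;
\item[(iii)] for all $k_1,k_3\ge1$, $k_2\ge0$ and $(s,t,u,v)\in\{1,2\}^4$ other than $(1,1,1,1)$,
\[
E\big|h(f_s(Z_1),f_t(Z_{1+k_1}))\,h(f_u(Z_{1+k_2}),f_v(Z_{1+k_3}))\big|\le CR^{-\delta},
\]
where each $Z_i$ is $X_i$ or $X_i'$, the $X_i'$ being i.i.d.\ with law $F$ and independent of $\{X_n\}$;
\item[(iv)] $\sum_jc_j^\alpha<\infty$, where $\alpha=\delta/(3(p+\delta))$ and $p=b+2$.
\end{itemize}
We use just one case of (iii), namely
\begin{equation}\label{iii}
Eh(f_2(X),f_1(X'))^2\le CR^{-\delta}.
\end{equation}

Put $h_0(x,y)=h(x,y)-h(x,0)-h(0,y)$, so that $\Pi h_0=h$. We have $\partial_2\partial_1h_0=\partial_2\partial_1h$, $\partial_1h_0(x,0)=0$ and $h_0(0,y)=-h(0,0)$. By the mean value theorem, under (A) the kernel $h_0$ is of type $(C,1)$ on $[-C_1,C_1]$, and hence so is $h$. In the same way, under (B) the kernel $h_0$ is of type $(CR^{b/2},R)$ on $[-2R,2R]$ for all $R\ge1$; in particular $h$ is continuous.

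\begin{lemma}\label{cut}
Under \textup{(B)}, for each $R\ge1$ there is a degenerate kernel $g$ of type $(CR^{b/2},R)$ on $\mathbb R$ with $\|g\|_2\le C$ and $\|h-g\|_1\le CR^{-\delta/3}$.
\end{lemma}

\begin{proof}
Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Set
\[
k(x,y)=h_0(x,y)\,\phi(x/R)\,\phi(y/R),\qquad g=\Pi k.
\]
By the product rule, $k$ has the stated type, and hence so has $g$.

Letting the level tend to infinity in \eqref{iii}, Fatou's lemma gives $h(0,X')=0$ a.s. Thus $h_0=h$ a.s.\ at every pair with marginals $F$, and $\|g\|_2\le4\|h\|_2$. Since $c_j\to0$, Lemma \ref{decouple}, applied to smooth compactly supported functions, shows that $(X_1,X_{1+j})$ converges in law to $(X,X')$. As $h^2$ is continuous and nonnegative, (i) gives $Eh(X,X')^2\le C$. So $\|h\|_2<\infty$.

Let $S$ be the support of $F$, and let $N$ be the set of $x$ with $h(x,y)\ne0$ for some $y\in S$. Almost surely, $k$ differs from $h$ only when an argument lies in $N\setminus[-R,R]$, and then by at most $|h|$. By \eqref{norms} and the Cauchy--Schwarz inequality,
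\[
\|h-g\|_1\le4\|h-k\|_1\le4\|h\|_2\,\big(2P(X\in N,\ |X|>R)\big)^{1/2}.
\]

It remains to bound this probability by $CR^{-2\delta/3}$ for large $R$. For $\delta\le3$, use Chebyshev's inequality. Let $\delta>3$ and consider the right tail; the left tail is treated in the same way. We may suppose that $N$ contains a point $a>0$. By continuity, there are $\eta>0$ and a bounded interval $B$ with $P(X'\in B)>0$ such that $|h|\ge\eta$ on $[a,a+\eta]\times B$. For large $r$, \eqref{iii} at level $r$ gives
\[
\eta^2\,P(X'\in B)\,P(a\le X-r\le a+\eta)\le Cr^{-\delta}.
\]
Summing over $r=R-a+i\eta$, $i\ge0$, we obtain $P(X>R)\le CR^{1-\delta}\le CR^{-2\delta/3}$.
\end{proof}

\begin{theorem}\label{main}\textup{(\citet{GD18})}
Assume \textup{(A)} or \textup{(B)}. Let $\rho_1\ll\tilde\rho_1$ for a function with $\sum_{j\ge1}\Cov(\tilde\rho_1(X_1),\tilde\rho_1(X_j))<\infty$, and let
\[
\sigma_U^2=\Var\rho_1(X_1)+2\sum_{j\ge2}\Cov(\rho_1(X_1),\rho_1(X_j))
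\]
be positive. Then
\begin{equation}\label{clt}
\frac{\sqrt n\,(U_n(\rho)-\theta)}{2\sigma_U}\xrightarrow{\mathcal L}N(0,1)\quad\text{as }n\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{hoeff} and Lemma \ref{newman}, it is enough to show that $\sqrt n\,E|U_n(h)|\to0$. We use Lemma \ref{count} with $\tau=n^{-1/(2\alpha)}$. By dominated convergence,
\begin{equation}\label{few}
m\tau^\alpha\le\sum_{j\in\mathbb Z}\min(c_j,\tau)^\alpha\to0\quad\text{as }\tau\to0,
\end{equation}
so $m^2=o(n)$.

Under (A), take $g=h$. Since $\tau=n^{-3/2}$, we get $nEU_n(h)^2\le o(1)+Cn^{-1/2}\to0$.

Under (B), take $g$ from Lemma \ref{cut} with $R=n^{3/(2\delta)}\log n$. Since $\tau=n^{-3/2-3p/(2\delta)}$,
\begin{align*}
nEU_n(g)^2&\le o(1)+CnR^p\tau=o(1)+Cn^{-1/2}(\log n)^p\to0,\\
\sqrt n\,E|U_n(h-g)|&\le C\sqrt n\,R^{-\delta/3}=C(\log n)^{-\delta/3}\to0.\qedhere
\end{align*}
\end{proof}

\begin{remark}
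The original proof brings in (iii) through the identity
\[
\int_{|v|>R}(I(x>v)-I(x'>v))\,u'(v)\,dv=u(f_2(x))-u(f_2(x')).
\]
This is true for affine $u$, but fails for $u(v)=v^2$, $x=2R$, $x'=0$. The proof above avoids it and works with (iii) as printed.

One could instead repair the hypothesis by assuming $\|h-\bar h\|_2^2\le CR^{-\delta}$, where $\bar h(x,y)=h(f_1(x),f_1(y))$. Our proof covers this version too. Taking $R=1$ shows that $\|h\|_2<\infty$, so (i) is automatic. The kernel $g=\Pi\bar h$ satisfies both norm bounds of Lemma \ref{cut}, by \eqref{norms}. As a kernel for the associated sequence $\{f_1(X_n)\}$, it is degenerate and of type $(CR^{b/2},R)$ on $[-R,R]$. The covariances of that sequence are at most $c_j$, because $f_1$ and $f_2$ are nondecreasing. Lemma \ref{count} therefore gives the same estimate as before.
\end{remark}

\begin{remark}
The original proof also states an expansion of $\Var U_n(\rho)$ as an intermediate step. We do not need it, and we do not claim it under (B). Kernels of higher degree, which \citet{GD18} discuss in a remark, are not considered here.
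\end{remark}

\section{An application and a counterexample}\label{s4}

\subsection{Kernels with bounded derivatives}

When no cut-off is needed, Lemma \ref{count} allows a weaker covariance condition.

\begin{theorem}
Let $\rho$ be of type $(M,1)$ on $J$, where $P(X\in J)=1$. If $\sum_jc_j^{1/2}<\infty$ and $\sigma_U^2>0$, then \eqref{clt} holds.
\end{theorem}

\begin{proof}
The function $\rho_1$ is $M$-Lipschitz on $J$. After extending it by constants outside $J$, we can apply Lemma \ref{newman} with $\tilde\rho_1(x)=Mx$. For $\eta>0$, use Lemma \ref{count} with $g=h$ and $\tau=\eta/n$. By \eqref{few} with $\alpha=1/2$, we have $m^2=o(n)$, so $\limsup_n nEU_n(h)^2\le48M^2\eta$. Now let $\eta\to0$.
\end{proof}

This covers $\rho(x,y)=e^{-(x-y)^2}$ with $J=\mathbb R$. It also covers the sample variance of bounded observations, for which \citet{GD18} assume $\sum_jc_j^{1/3}<\infty$.

\subsection{The need for uniformity in condition (i)}

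\begin{theorem}
Theorem \ref{main} becomes false if \textup{(i)} is weakened to $Eh(X_1,X_{1+j})^2<\infty$ for each $j$. This is so even if $Eh(X,X')^2<\infty$ and \textup{(ii)}, \textup{(iii)} hold for all $R>0$.
\end{theorem}

\begin{proof}
We make a rare large value repeat after a long lag, and let the kernel be very large on such repetitions.

\emph{The sequence.} Put $a_1=2$, $a_l=a_{l-1}^{18}$, $w_l=a_l^{-18}$ and $D_l=\{a_l+rw_l^2:r=1,\dots,1/w_l\}$. Let $V_{l,t},W_{l,t}$ $(l,t\ge1)$ be independent variables, said to have rank $l$. Each is $0$ with probability $1-a_l^{-4}$ and is otherwise uniform on $D_l$. Define
\[
X_t=\sup_l\max(V_{l,t},V_{l,t+l})-\sup_l\max(W_{l,t},W_{l,t+l}).
\]
Almost surely only finitely many of the variables in $X_t$ are nonzero. The sequence is stationary and square-integrable, and $F$ is symmetric. It is associated, being nondecreasing in the independent variables $V_{l,t},-W_{l,t}$. For $j\ge1$, $X_1$ and $X_{1+j}$ share only $V_{j,1+j}$ and $W_{j,1+j}$. Setting these to zero changes $X_1$ by at most $4/a_j$ in $L^2$. Hence $c_j\le C/a_j$, and (iv) holds with every exponent.

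\emph{The kernel.} Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. For $d\in D_l$, put $\psi_d(x)=\sgn(x)\,\psi((|x|-d)/w_l^2)$. This function is odd and is supported in $a_l<|x|<a_l+1$, and all these supports are disjoint. Set
\[
h(x,y)=\sum_la_l^9\sum_{d\in D_l}\psi_d(x)\psi_d(y),\qquad\rho(x,y)=x+y+h(x,y).
\]
The mixed derivative of the $l$-th summand is at most $Ca_l^{81}$ in modulus, so (ii) holds with $b=162$.

If both suprema in $X_t$ are nonzero, then either $|X_t|<1$ or $a_{i-1}+1<|X_t|<a_i$ for some $i\ge2$. So, for $d\in D_l$, $\psi_d(X_t)\ne0$ requires one of the four variables of rank $l$ in $X_t$ to equal $d$. The latter event has probability at most $4w_la_l^{-4}$, and the events for $t=1$ and $t=1+j$ are independent unless $l=j$. Therefore
\[
Eh(X_1,X_{1+j})^2\le a_j^{18}+\sum_la_l^{18}w_l^{-1}(4w_la_l^{-4})^2=a_j^{18}+16\sum_la_l^{-8}<\infty,
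\]
and likewise $Eh(X,X')^2<\infty$. By the symmetry of $F$, $h$ is degenerate. Thus $\Pi\rho=h$, $\theta=0$, $\rho_1(x)=x$ and $\sigma_U^2>0$, and we may take $\tilde\rho_1=\rho_1$.

\emph{Condition} (iii). Consider one of the products in (iii). Let $L$ be the least $l$ such that its four variables $Z_i$ have modulus at most $a_l+w_l$. Then $P(L=l)\le Ca_l^{-4}$, so $Ea_L^2\le C$. There are three cases.
\begin{itemize}
\item If $R\le w_L$, the product has modulus at most $a_L^{18}\le1/R$.
\item If $w_L<R<a_L$, all four arguments have modulus less than $a_L$. The product is zero if $L=1$, and otherwise has modulus at most $a_{L-1}^{18}=a_L$.
\item If $R\ge a_L$, an argument of the form $f_2(Z_i)$ has modulus less than $1$, and the product is zero.
\end{itemize}
In each case the modulus is at most $a_L^2/R$. So (iii) holds with $\delta=1$.

\emph{Failure of the conclusion.} Let $n=a_l^4$ and $l\to\infty$. With probability tending to $e^{-2}$, exactly one variable of rank $l$ in $X_1,\dots,X_n$ is nonzero, and it is some $V_{l,s}$ with $l<s\le n$. Given this, the variables of all other ranks in $X_{s-l}$ and $X_s$ vanish with probability at least $\prod_i(1-a_i^{-4})^8>0$. Then $X_{s-l}=X_s\in D_l$, and the $l$-th summand of $h$ contributes exactly $a_l^9$ to $\sum_{i<j\le n}h(X_i,X_j)$. The earlier summands contribute at most $n^2a_{l-1}^9=a_l^{17/2}$ in modulus. The later ones contribute nothing outside an event of probability at most $4n\sum_{i>l}a_i^{-4}\to0$. Hence
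\[
\liminf_{l\to\infty}P(U_n(h)\ge a_l)>0.
\]
The linear term in \eqref{hoeff} is bounded in $L^1$. So $U_n(\rho)$ is not even tight, and \eqref{clt} fails.
\end{proof}

\end{document}
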